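# On the Hardness of Learning Width-3 OBDDs by General Decision Diagrams of Linear Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding a small ordered binary decision diagram (OBDD) that explains given examples is known to be NP-hard. We show that the hardness remains when the hypothesis may read its $n$ variables in any order, adaptively and repeatedly, provided that the total number of reads is at most slightly superlinear. For all constants $\epsilon,\eta>0$ there is $c>0$ such that, unless NP=RP, no polynomial time algorithm PAC-learns width-3 OBDDs with a known ordering to accuracy $1/2+\eta$ by programs that use $n^{1-\epsilon}$ bits of memory and make $cn\sqrt{\log n/\log\log n}$ reads. Next, given polynomially many examples consistent with a width-3 OBDD, say $W$ of them, it is NP-hard under randomized reductions to find a consistent decision diagram of linear length with $W/(20\log W)$ nodes, although $W$ nodes always suffice. Finally, unless NP=RP, even an inverse polynomial advantage is impossible for polynomial time learners that always output read-$k$ diagrams, with $k$ a small multiple of $\log n$, or unambiguous context-free grammars in Chomsky normal form.

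## 1 Introduction

A binary decision diagram (BDD), or branching program, evaluates a Boolean function by following a path in a directed acyclic graph. The length of the path measures time, and the logarithm of the number of nodes measures memory. An ordered BDD (OBDD) [6] reads each variable at most once, in a fixed order. An OBDD of width 3 is thus evaluated in one pass with three states.

Hirata, Shimozono and Shinohara [17] proved that the smallest OBDD consistent with given examples cannot be approximated within $n^\epsilon$, for some $\epsilon>0$, unless P=NP. They took this as evidence that efficient learners of OBDDs need very large hypotheses. A learner, however, need not answer with an OBDD. Any predictor that runs quickly in little memory would serve, and their result leaves open whether one can be found.

For deterministic finite automata, Pitt and Warmuth [21] excluded every ratio polynomial in the optimum. Chalermsook, Laekhanukit and Nanongkai [8] obtained a ratio almost linear in the sample size, and deduced that automata and OBDDs are not properly PAC-learnable unless NP=RP. Their hypotheses still scan the input once in the given order. For read-once diagrams with no ordering, Sieling [23] excluded an approximation scheme.

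For arbitrary hypotheses, non-learnability is known under cryptographic assumptions, both for automata [18] and, by combining [9] with [10], for width-3 OBDDs. Basing such results on NP-hardness meets known obstacles [2] and is tied to witness encryption [13]. Hirahara [15] proved NP-hardness for arbitrary programs whose description exceeds that of the target by a factor $n^{1/(\log\log n)^{O(1)}}$; see also [16]. This does not cover hypotheses of arbitrary polynomial size. Cavalar *et al.* [7] handled monotone circuits of superpolynomial size under the randomized exponential time hypothesis.

In this paper, we remove both the ordering and the read-once restriction from the hypothesis, and we let its size be almost exponential. We translate a graph into a distribution of labeled examples. If the graph is 3-colorable, a width-3 OBDD computes every label. Otherwise, with high probability, no BDD of size $2^{n^{1-\epsilon}}$ and length $cn\sqrt{\log n/\log\log n}$ predicts the label with probability above $1/2+\eta$. This length has the same order as the time-space lower bound of Beame, Saks, Sun and Vee [4] for explicit Boolean functions. To our knowledge, no earlier NP-hardness result for learning OBDDs allows read-many hypotheses of arbitrary polynomial size. The assumption NP≠RP cannot be weakened, since otherwise a consistent width-3 OBDD can be found efficiently. For comparison, width-2 OBDDs are polynomial time PAC-learnable [10].

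The proof draws on several earlier ideas. Lemma 1 uses the power sums and Hankel matrices of the 2026 hardness proofs for the closest vector problem, due to OpenAI and to Song (see Gao [11]), together with the encoding of Parvaresh and Vardy [20] as used in [14]. Hiding the label in masked secret shares follows Hirahara [15]. Adding parities modulo 3 with three states goes back to Barrington [3]. Lemma 5 adapts the rectangle method of Ajtai [1] and Beame *et al.* [4], and Lemma 6 uses the decomposition of Borodin, Razborov and Smolensky [5]. Our contribution is a mask that a coloring removes in one pass, together with a proof that, when no coloring exists, the masked label is hidden from all the diagrams above.

## 2 Minimum Consistent BDD Problem

This section fixes the terminology and converts 3-colorability into a problem on linear equations. Logarithms are binary, and $\lambda(n)=\sqrt{\log n/\log\log n}$.

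**Definition 1.** A *BDD* is a rooted directed acyclic graph with terminals 0 and 1, in which every internal node carries a variable and has a 0-arc and a 1-arc. An input selects a path from the root to a terminal, which is the output. The *size* is the number of internal nodes. The *length* is the largest number of internal nodes on a path selected by an input.

A BDD is *read-$k$* if no variable occurs more than $k$ times on any directed path. It is a *width-3 OBDD* if its internal nodes form levels $1,\dots,n$ of at most three nodes each, level $i$ reads the $i$th variable, and arcs lead to the next level or, from level $n$, to the terminals.

**Definition 2.** MINIMUM CONSISTENT BDD OF LENGTH $T$

*Instance:* Disjoint sets $P,N\subseteq\{0,1\}^n$.

*Solution:* A BDD of length at most $T(n)$ that outputs 1 on $P$ and 0 on $N$.

*Cost:* Its size.

For $T(n)\ge n$, a decision tree gives a solution of size less than $|P\cup N|$.

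We reduce from the NP-complete problem GRAPH 3-COLORABILITY [12]. Let $G$ have vertices $1,\dots,m$, where $m\ge3$. Fix an integer $r\ge4$. Let $D$ be the least power of 3 that is at least $m$ and at least a sufficiently large constant. This constant depends only on the constants in the statement being proved, and all estimates below are for such large $D$. Put

$$h=D^r,\quad q=D^{r+3},\quad H=h^r,\quad K=H/D^2,\quad \Delta=2rhm .$$

Then $2\Delta\le q/D$, $12K\le H$ and $2K(m+1)\le H-1$.

Let $\mathcal T=\{0,\dots,m\}^2$ and $I=\mathbb F_q\times\mathbb F_q^r\times\mathcal T$. We regard $y\in\mathbb F_3^I$ as a family of vectors $y(\xi,a)\in\mathbb F_3^{\mathcal T}$. The *load* of $y$ at $\xi\in\mathbb F_q$ is the number of $a\in\mathbb F_q^r$ with $y(\xi,a)\neq0$.

**Lemma 1.** From $G$ one can compute in polynomial time a subspace $Y\subseteq\mathbb F_3^I$ and a linear map $\varphi:Y\to\mathbb F_3$ with the following properties.

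1. If $G$ is 3-colorable, some $y\in Y$ with $\varphi(y)=1$ has load at most 1 at every $\xi$.
2. Otherwise, every $y\in Y$ with $\varphi(y)\ne0$ has load at least $K$ at all but at most $q/D$ points $\xi$.

*Proof.* Construct $\mathbb F_q$ and an irreducible $E\in\mathbb F_q[X]$ of degree $m$; in characteristic 3 this takes polynomial time [22]. Let $\mathbb K=\mathbb F_q[X]/(E)$. The residues $\gamma_1,\dots,\gamma_m$ of $1,X,\dots,X^{m-1}$ are linearly independent over $\mathbb F_3$.

For $e=(e_0,\dots,e_{r-1})\in\{0,\dots,2h-2\}^r$, write $[e]=\sum_i e_ih^i$ and $a^e=\prod_i a_i^{e_i}$, with $0^0=1$. The values $[e]$ cover $0,\dots,2H-2$. Given $y$ and $\tau\in\mathcal T$, let $p_{\tau,e}$ be the polynomial of degree less than $q$ with

$$p_{\tau,e}(\xi)=\sum_a y(\xi,a)_\tau\,a^e\qquad(\xi\in\mathbb F_q).$$

The space $Y$ is defined by the following conditions.

- (a) Every $p_{\tau,e}$ has degree at most $\Delta$.
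- (b) The residue of $p_{\tau,e}$ modulo $E$ depends only on $\tau$ and $[e]$. Call it $s_\tau([e])$.
- (c) $s_\tau(3i)=s_\tau(i)^3$ for $0\le 3i<H$.
- (d) For $0\le i<H-1$ and $0\le u,v\le m$,
$$s_{uv}(i)=s_{vu}(i),\qquad s_{u0}(i+1)=\sum_{j=1}^m\gamma_js_{uj}(i),$$
and $s_{uu}(i)-2s_{uv}(i)+s_{vv}(i)=s_{00}(i)$ whenever $\{u,v\}$ is an edge.

Cubing is $\mathbb F_3$-linear, so these are polynomially many linear conditions on $y$. Put $\varphi(y)=s_{00}(0)$, which lies in $\mathbb F_3$ by (c).

Let $\chi_1,\dots,\chi_m\in\mathbb F_3$ be a 3-coloring, so that $(\chi_u-\chi_v)^2=1$ on every edge. Put $\chi_0=1$ and $\beta=\sum_{j=1}^m\gamma_j\chi_j$. Let $f_i$ be the polynomial of degree less than $m$ representing $\beta^{h^i}$. Set $y(\xi,a)_{uv}=\chi_u\chi_v$ for $a=(f_0(\xi),\dots,f_{r-1}(\xi))$, and $y(\xi,a)=0$ for all other $a$. Then $p_{uv,e}=\chi_u\chi_v\prod_if_i^{e_i}$ and $s_{uv}(i)=\chi_u\chi_v\beta^i$. Conditions (a)–(d) follow, which proves property 1.

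For property 2, let $y\in Y$ satisfy $\varphi(y)\neq0$ and have load less than $K$ at $2\Delta$ points. We construct a 3-coloring.

Fix $\tau$, and consider the matrix $(p_{\tau,e+e'})$ indexed by $e,e'\in\{0,\dots,h-1\}^r$. Let $R$ be its rank over $\mathbb F_q(X)$. Its value at $\xi$ is $\sum_a y(\xi,a)_\tau(a^ea^{e'})_{e,e'}$, whose rank is at most the load at $\xi$. If $R>K$, a nonzero $R\times R$ minor therefore vanishes to order at least $R-K$ at each of the $2\Delta$ points. Its degree is at most $R\Delta$, so $2\Delta(R-K)\le R\Delta$. Thus $R\le2K$ in every case. Reduction modulo $E$ shows that the Hankel matrix $(s_\tau(i+j))_{0\le i,j<H}$ has rank at most $2K$.

A dependence among its first $2K+1$ columns gives a monic linear recurrence of order $\rho\le2K$. Hence $s_\tau$ agrees for $i<H$ with an infinite sequence $\tilde s(i)=\mathbf u^{\mathsf T}C^i\mathbf v$, where $C$ is a $\rho\times\rho$ matrix over $\mathbb K$ (and $\tilde s=0$ if $\rho=0$). The sequence $\tilde s(3i)-\tilde s(i)^3$ satisfies a monic recurrence of order at most $4K\le H/3$. By (c), it vanishes identically.

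Take a power $Q\ge\rho$ of 3 such that $\mathbb F_Q$ contains $\mathbb K$ and the eigenvalues of $C$. The Jordan form shows that $C^Q$ is diagonalizable. Since $\tilde s(i)=\tilde s(i)^Q=\tilde s(Qi)$, we obtain

$$\tilde s(i)=\sum_\beta\psi_\tau(\beta)\,\beta^i\qquad(i\ge0),$$

where $\beta$ ranges over the algebraic closure of $\mathbb K$ and at most $2K$ coefficients are nonzero. Comparing $\tilde s(3i)$ with $\tilde s(i)^3$ gives $\psi_\tau(\beta)^3=\psi_\tau(\beta)$, that is, $\psi_\tau(\beta)\in\mathbb F_3$.

Each identity in (d) involves at most $2K(m+1)\le H-1$ values of $\beta$. By the Vandermonde determinant, it holds for each $\beta$ separately. Since $\sum_\beta\psi_{00}(\beta)=\varphi(y)\neq0$, we can fix $\beta$ with $\psi_{00}(\beta)\ne0$. Omit this argument and put $\chi_v=\psi_{0v}/\psi_{00}\in\mathbb F_3$.

The second identity with $u=0$ gives $\beta=\sum_j\gamma_j\chi_j$. For general $u$ it then gives $\sum_j\gamma_j(\psi_{uj}-\chi_j\psi_{u0})=0$. By linear independence and symmetry, $\psi_{uv}=\chi_u\chi_v\psi_{00}$. The last identity now says that $(\chi_u-\chi_v)^2=1$ on every edge. □

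## 3 Approximating the Minimum Consistent BDD

We now turn $Y$ into labeled strings. Put

$$L=K/D^3,\quad Z=D^{r^2+4r+7},\quad M=Z/L,\quad \kappa=Z/D,\quad \ell=L/D^2,\quad S=L/D^4 .$$

Since $|I|=q^{r+1}(m+1)^2\le4\kappa/D$, we have $3^{|I|}\le2^{\kappa/2}$.

Take $Z$ Boolean variables $z$, divided into $M$ *cells* $z_1,\dots,z_M$ of $L$ variables each. Assign to cell $j$ a point $\xi_j\in\mathbb F_q$, using every point equally often. For each $j$ and each $a\in\mathbb F_q^r$, choose *keys* $w_{j,a}\in\mathbb F_2^L$ and $v_{j,a}\in\mathbb F_3^{\mathcal T}$ uniformly and independently. The keys are chosen once and then fixed. The *mask* $g(z)\in\mathbb F_3^I$ is

$$g(z)(\xi,a)=\sum_{j:\ \xi_j=\xi}(-1)^{\langle w_{j,a},z_j\rangle}v_{j,a}.$$

For every $y$ we have $\langle y,g(z)\rangle=\sum_jf_{y,j}(z_j)$, where

$$f_{y,j}(z_j)=\sum_a\langle y(\xi_j,a),v_{j,a}\rangle\,(-1)^{\langle w_{j,a},z_j\rangle}\in\mathbb F_3. \tag{1}$$

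The distribution $\mathcal D$ is sampled as follows. Choose a label $b\in\{0,1\}$ and $z\in\{0,1\}^Z$ uniformly and independently. Choose $u$ uniformly from the affine space

$$U_b=\{u\in\mathbb F_3^I\mid \langle y,u\rangle=b\,\varphi(y)\text{ for all }y\in Y\}.$$

The *head* is $x=u+g(z)$. Let $\bar x$ be its encoding by $0\mapsto00$, $1\mapsto01$, $2\mapsto11$. The example is the string

$$\bar x\ z_1z_1\ z_2z_2\cdots z_Mz_M$$

with label $b$. Its length is $n=2|I|+2Z\le3Z$. Sampling takes polynomial time. We allow random ternary digits, which fair coins simulate with exponentially small error.

**Lemma 2.** If $G$ is 3-colorable, then for every choice of keys a width-3 OBDD computes the label of every example.

*Proof.* Take $y$ from property 1 of Lemma 1. The state is an element $t\in\mathbb F_3$. While reading $\bar x$, the OBDD accumulates

$$t=\langle y,x\rangle=b+\sum_jf_{y,j}(z_j).$$

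Since the load is at most 1, each $f_{y,j}$ has the form $c\sigma$, with a constant $c\in\mathbb F_3$ and $\sigma=(-1)^{\langle w,z_j\rangle}$.

On each copy of $z_j$, negate $t$ whenever a 1 is read at a position where $w$ has a 1. Between the copies, subtract $c$; this operation is merged into the preceding arcs. The net effect is $t\mapsto\sigma(\sigma t-c)=t-c\sigma$. After the last cell, $t=b$. □

To treat the other case, we need rectangles. Let $A$ and $B$ be disjoint sets of $z$-variables. A *rectangle* on $(A,B)$ is a nonempty set $R=R_A\times R_B\times\{\rho\}$, where $R_A\subseteq\{0,1\}^A$, $R_B\subseteq\{0,1\}^B$, and $\rho$ assigns the remaining variables. Its *density* is $\mathrm{dens}(R)=|R|/2^{|A|+|B|}$. With $C_j$ denoting the variables of cell $j$, define

$$\mathrm{ov}(A,B)=\sum_j\min(|A\cap C_j|,|B\cap C_j|),\qquad \delta(R)=\mathrm{dens}(R)^{-1/2}\,2^{-\mathrm{ov}(A,B)/4}.$$

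Let $\mu$ be the uniform measure on $\{0,1\}^Z$, and let

$$\mathrm{bias}(x,R)=\Pr_{\mathcal D}[\text{head}=x,\ z\in R,\ b=0]-\Pr_{\mathcal D}[\text{head}=x,\ z\in R,\ b=1].$$

**Lemma 3.** Suppose that $G$ is not 3-colorable. With probability at least $1-2^{-\kappa/4}$ over the keys, every head $x$ and every rectangle $R$ satisfy

$$|\mathrm{bias}(x,R)|\le3^{-|I|}\,2^{\kappa}\,\mu(R)\,\delta(R). \tag{2}$$

*Proof.* Let $\omega$ be a primitive complex cube root of unity. Consider $f:\{0,1\}^L\to\mathbb F_3$, disjoint sets $A,B$ of its variables, and an assignment $\rho$ to the others. Let $\Omega$ be the matrix $(\omega^{f(\alpha,\beta,\rho)})$ with $\alpha\in\{0,1\}^A$ and $\beta\in\{0,1\}^B$. Let $\|f\|$ be its operator norm divided by $2^{(|A|+|B|)/2}$, so that $\|f\|\le1$. Call $f$ *mixing* if $\|f\|\le2^{-d/4}$ for all $(A,B,\rho)$ with $d=\min(|A|,|B|)\ge L/D$.

First, we show that if $y$ has load at least $K$ at $\xi_j$, then $f=f_{y,j}$ is mixing with probability at least $1-2^{-L}$. Fix $(A,B,\rho)$ with $d\ge L/D$, and put $t=12D$. Bounding the norm through the trace of $(\Omega\Omega^*)^t$ gives

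$$\|f\|^{2t}\le\mathbb E_{\alpha_1,\beta_1,\dots,\alpha_t,\beta_t}\ \omega^{\sum_i\left(f(\alpha_i,\beta_i,\rho)-f(\alpha_{i+1},\beta_i,\rho)\right)},$$

where $\alpha_{t+1}=\alpha_1$. The exponent is $\sum_\zeta\nu(\zeta)f(\zeta)$ for a function $\nu:\{0,1\}^L\to\mathbb F_3$ with at most $2t$ nonzero values. Put $\hat\nu(w)=\sum_\zeta\nu(\zeta)(-1)^{\langle w,\zeta\rangle}\in\mathbb F_3$. The coefficients in (1) with $y(\xi_j,a)\neq0$ are independent and uniform. Hence, for fixed $\alpha_i,\beta_i$, the expectation over the keys is $\Pr_w[\hat\nu(w)=0]$ raised to the load.

Suppose $\nu\neq0$. Then $\hat\nu\ne0$, since the transform is invertible over $\mathbb F_3$. The translates of $\hat\nu$ span a space of dimension at most $2t$. Choose translates one by one, each nonzero at a point where all earlier ones vanish, until their supports cover $\mathbb F_2^L$. They are linearly independent, so there are at most $2t$ of them. Thus $\Pr_w[\hat\nu(w)\ne0]\ge1/(2t)$, and the expectation is at most $e^{-K/(2t)}\le2^{-tL}$.

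If $\nu=0$, every edge of the closed walk $\alpha_1\beta_1\cdots\alpha_t\beta_t\alpha_1$ is traversed at least twice. The walk then has at most $t+1$ distinct vertices, so at least $t-1$ of the $2t$ choices repeat an earlier choice on the same side. This has probability at most $4^t(t2^{-d})^{t-1}$. Altogether,

$$\mathbb E\|f\|^{2t}\le2^{-tL}+4^t(t2^{-d})^{t-1}\le2^{-3td/4}.$$

By Markov's inequality, $\|f\|>2^{-d/4}$ has probability at most $2^{-td/4}\le2^{-3L}$. There are $4^L$ triples $(A,B,\rho)$, which proves the first claim.

Now fix $y\in Y$ with $\varphi(y)\ne0$. By Lemma 1, at most $M/D$ cells belong to points of load less than $K$. Different cells have independent keys, so the probability that $M/D$ of the other cells fail to be mixing is at most $2^M2^{-LM/D}=2^{M-\kappa}$. There are at most $2^{\kappa/2}$ vectors $y$, and $M\le\kappa/4$. Hence, with the stated probability, every such $y$ has at most $2M/D$ cells that are not mixing. Assume this event.

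Let $R$ be a rectangle on $(A,B)$. The matrix of $\omega^{\langle y,g(z)\rangle}$ on the subcube containing $R$ is the tensor product of the matrices of the cells. Cells that are not mixing contribute at most $\kappa$ to $\mathrm{ov}(A,B)$. Cells with $d<L/D$ also contribute at most $\kappa$. Applying the operator norm to the indicator vectors of $R_A$ and $R_B$ gives

$$\Big|\sum_{z\in R}\omega^{\langle y,g(z)\rangle}\Big|\le\sqrt{|R|}\;2^{(|A|+|B|)/2}\,2^{-(\mathrm{ov}(A,B)-2\kappa)/4}=2^{\kappa/2}|R|\,\delta(R).$$

Finally, expanding the indicator of $U_b$ in characters gives

$$\Pr_{\mathcal D}[x,z,b]=\tfrac12\,2^{-Z}3^{-|I|}\sum_{y\in Y}\omega^{\langle y,\,x-g(z)\rangle-b\varphi(y)}.$$

The terms with $\varphi(y)=0$ cancel in the bias. At most $2^{\kappa/2}$ vectors $y$ remain, and (2) follows. □

The next two lemmas show that a short BDD is constant on rectangles to which (2) applies.

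**Lemma 4.** Give each $z$-variable $i$ a nonempty finite set $\mathrm{acc}(i)$ of indices, with no index in more than $\ell$ of these sets. Let $0<p\le1/2$. Put each index independently into $F$ with probability $p$, into $F'$ with probability $p$, and otherwise into neither. Let

$$A=\{i\mid \mathrm{acc}(i)\subseteq F\},\qquad B=\{i\mid \mathrm{acc}(i)\subseteq F'\}.$$

Then $\mathrm{ov}(A,B)\ge\sum_ip^{|\mathrm{acc}(i)|}-V$ for a random variable $V\ge0$ with $\mathbb EV\le2\kappa$.

*Proof.* The numbers $|A\cap C_j|$ and $|B\cap C_j|$ have the same distribution, with mean $\sum_{i\in C_j}p^{|\mathrm{acc}(i)|}$. If $|\mathrm{acc}(i)|=s$, then at most $s\ell$ variables share an index with $i$. The event $i\in A$ has covariance at most $p^s$ with the event for each of them, and covariance 0 with the others. Since $sp^s\le1$, the variance is at most $L\ell=(L/D)^2$. Let $V$ be the sum, over all cells, of the two absolute deviations from the mean. Then $\mathbb EV\le2ML/D=2\kappa$. □

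We call a rectangle *good* if $\delta(R)\le2^{-2\kappa}$.

**Lemma 5.** Let $0<\eta<1/2$ and $k=\lfloor\sqrt\eta\,\lambda(D)/18\rfloor$. Let $\Gamma$ be a BDD over $z$ of size at most $2^S$ and length at most $(k-1)Z$. There is a random pair $(\mathcal R,\mathcal X)$ with the following properties.

1. $\mathcal R$ is always a partition of $\{0,1\}^Z$ into rectangles on each of which $\Gamma$ is constant, and $\mathcal X$ is always a set with $\mu(\mathcal X)\le2^{-2\kappa}$.
2. Each fixed $z$ lies in $\mathcal X$ or in a good rectangle of $\mathcal R$ with probability at least $1-\eta$.

*Proof.* Precede $\Gamma$ by $Z$ dummy nodes that read every variable once. Divide each computation into $J=kZ/\ell$ *segments* of $\ell$ steps, where a computation that has reached a terminal stays there and reads nothing. The *trace* of $z$ is the list of nodes at which its segments end. There are at most $(2^S+Z+2)^J\le2^{2SJ}\le2^\kappa$ traces.

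Let $\mathrm{acc}_z(i)$ be the set of segments that read variable $i$ on input $z$. Given disjoint sets $F,F'$ of segments, define $A(z)$ and $B(z)$ from these sets as in Lemma 4. Thus $A(z)$ consists of the variables that no segment outside $F$ reads, and likewise for $B(z)$ and $F'$.

*The partition.* Put two inputs in the same part if they have the same trace, the same $A$ and $B$, and the same values outside $A\cup B$. The trace determines the output, so $\Gamma$ is constant on each part.

Let $z,z'$ lie in one part, and let $z''$ agree with $z$ on $A$ and with $z'$ elsewhere. Started from its node in the trace, a segment outside $F'$ runs on $z''$ as on $z$, because it does not read $B$. A segment outside $F$ runs on $z''$ as on $z'$. Every segment is of at least one of these two kinds. Hence $z''$ has the same trace, $B(z'')=B(z)$ and $A(z'')=A(z')$. So each part is a rectangle on $(A,B)$. These parts form $\mathcal R$.

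*The exceptional set.* An *$A$-class* is a maximal set of inputs with the same trace, the same $A$, and the same values outside $A$. Its *cube* is the subcube that fixes these values and leaves $A$ free. For a fixed trace, running all segments outside $F$ from their prescribed nodes is a decision tree. The cubes of the $A$-classes with this trace are distinct leaves of that tree, so they are disjoint. The measures of the cubes of all $A$-classes therefore sum to at most $2^\kappa$.

Divide each $A$-class into *slices* according to $B(z)$. If $z$ lies in the rectangle $R$, then its slice occupies exactly the fraction $|R_A|/2^{|A|}$ of its cube. For $1\le s\le J$, define

$$B_s(z)=\{i\mid \mathrm{acc}_z(i)\setminus F\text{ consists of exactly }s\text{ segments, all in }F'\}.$$

This set depends only on the $A$-class of $z$. Define $B$-classes, their slices and $A_s(z)$ symmetrically.

Put $\zeta=(\log D)^{-2}$. Call a slice of an $A$-class *thin* if there are $s$ and an integer $d$ with $Z/\sqrt D\le d\le Z$ such that $|B\mathbin\triangle B_s|\le\zeta d$ on the slice, and the slice occupies less than a fraction $2^{-d/8}$ of its cube. For a fixed $A$-class and a fixed $d$, the number of possible sets $B$ is at most

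$$J\Big(\frac{eZ}{\zeta d}\Big)^{\zeta d}\le J\big(e\sqrt D/\zeta\big)^{\zeta d}\le2^{d/16}.$$

Define thin slices of $B$-classes symmetrically, and let $\mathcal X$ be the union of all thin slices. As $Z/\sqrt D=\kappa\sqrt D$,

$$\mu(\mathcal X)\le2\sum_d2^{\kappa}\,2^{d/16-d/8}\le2Z\,2^{\kappa-\kappa\sqrt D/16}\le2^{-2\kappa}.$$

This proves property 1 for all $F,F'$.

Call $z$ *regular* if $d=\mathrm{ov}(A(z),B(z))$ is at least $Z/\sqrt D$ and, for some $s$, both $|A(z)\mathbin\triangle A_s(z)|$ and $|B(z)\mathbin\triangle B_s(z)|$ are at most $\zeta d$. If $z$ is regular and $z\notin\mathcal X$, both its slices occupy at least a fraction $2^{-d/8}$ of their cubes. Its rectangle then has density at least $2^{-d/4}$, so $\delta(R)\le2^{-d/8}$ and $R$ is good. It remains to make every $z$ regular with probability at least $1-\eta$.

*The random choice.* Put $\theta=(\log D)^4$ and $J_0=\lceil8k/\eta\rceil$. Choose $j$ uniformly from $\{2,\dots,J_0+1\}$, and choose $F,F'$ as in Lemma 4 with $p=\theta^{-j}$.

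Fix $z$, and let $Z_s$ be the number of variables read in exactly $s$ segments. Since $\sum_ssZ_s\le kZ$, at least half of the variables have $s\le2k$. So $Z_s\ge Z/(4k)$ for some $s\le2k$.

For $j\ge1$, let $s(j)$ be the least $s$ maximizing $Z_s\theta^{-js}$. Because $\theta>4k$, we have $s(j)\le2k$. Multiplying the inequalities that express maximality at $j$ and at $j+1$ shows that $s(j+1)\le s(j)$. The sequence thus drops fewer than $2k$ times, and

$$s(j-1)=s(j)=s(j+1)$$

holds with probability at least $1-4k/J_0\ge1-\eta/2$.

Fix such a $j$, and put $s=s(j)$ and $\Lambda=Z_sp^s$. Maximality at $j-1$ and at $j+1$ gives

$$Z_{s'}p^{s'}\le\Lambda\,\theta^{-|s'-s|}\quad\text{for all }s'. \tag{3}$$

Also $j\le10k/\eta$, so $p^{2k}\ge2^{-80k^2(\log\log D)/\eta}\ge D^{-1/4}$. Hence $\Lambda\ge Zp^{2k}/(4k)\ge2Z/\sqrt D$. By Lemma 4 and Markov's inequality, $d\ge\Lambda/2$ except with probability $4\kappa/\Lambda\le2/\sqrt D$.

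A variable in $B\setminus B_s$ is read in $s'\neq s$ segments, all in $F'$. A variable in $B_s\setminus B$ is read in $s$ segments of $F'$, in $t\ge1$ segments of $F$, and in no others. By (3) and $\binom{s+t}{t}\le(2k+1)^t$,

$$\mathbb E|B\mathbin\triangle B_s|\le2\Lambda\sum_{t\ge1}\theta^{-t}+\Lambda\sum_{t\ge1}\Big(\frac{2k+1}{\theta}\Big)^t\le\frac{\Lambda}{(\log D)^3}.$$

Thus $|B\mathbin\triangle B_s|\le\zeta\Lambda/2$ except with probability $2/\log D$, and the same holds for $A$. In total, $z$ fails to be regular with probability at most $\eta/2+2/\sqrt D+4/\log D\le\eta$. □

These lemmas give the main theorem. The *accuracy* of a hypothesis is the probability that it outputs the label of a random example.

**Theorem 1.** For all $\epsilon,\eta\in(0,1/2)$ there are $c>0$ and a randomized polynomial time algorithm that transforms a graph $G$ into a sampler for a distribution $\mathcal D$ of labeled $n$-bit strings, with the following properties.

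1. If $G$ is 3-colorable, a width-3 OBDD has accuracy 1 on $\mathcal D$.
2. Otherwise, with probability at least $0.99$, every BDD of size at most $2^{n^{1-\epsilon}}$ and length at most $cn\lambda(n)$ has accuracy at most $1/2+\eta$ on $\mathcal D$.

*Proof.* Property 1 is Lemma 2. We have $S=D^{r^2-9}$ and $D\le n\le D^{(r+3)^2}$. Choose $r\ge4$ with $r^2-9\ge(1-\epsilon)(r+3)^2$, so that $S\ge n^{1-\epsilon}$. Put $c=\sqrt\eta/(108(r+3))$. Since $n\le3Z$ and $\lambda(n)\le(r+3)\lambda(D)$, we get $cn\lambda(n)\le(k-1)Z$ for the $k$ of Lemma 5.

Suppose that $G$ is not 3-colorable and that the keys satisfy (2). Let $\Gamma$ be a BDD within the stated bounds. Fixing the head to $x$ and identifying the two copies of each cell gives a BDD $\Gamma_x$ over $z$, of no greater size or length. Apply Lemma 5 to every $\Gamma_x$. By averaging, we can fix all the pairs $(\mathcal R_x,\mathcal X_x)$ so that, with probability at least $1-\eta$ under $\mathcal D$, the body $z$ lies in $\mathcal X_x$ or in a good rectangle of $\mathcal R_x$.

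As $z$ is uniform, the probability that $z\in\mathcal X_x$ is at most $\sum_x\mu(\mathcal X_x)\le2^{-\kappa}$. On the good rectangles $\Gamma_x$ is constant, and (2) gives

$$\sum_x\ \sum_{\text{good }R\in\mathcal R_x}|\mathrm{bias}(x,R)|\le2^{-\kappa}.$$

The probabilities of a right and a wrong answer therefore differ by at most $\eta+2\cdot2^{-\kappa}\le2\eta$. □

**Theorem 2.** There is $c>0$ such that, for every integer $C\ge2$, it is NP-hard under randomized reductions to distinguish the following cases, given $P,N\subseteq\{0,1\}^n$ with $|P\cup N|\le W=n^C$.

1. A width-3 OBDD is consistent with $P$ and $N$.
2. Every consistent BDD of length at most $cn\lambda(n)$ has more than $W/(20\log W)$ nodes.

Consequently, if $n\le T(n)\le cn\lambda(n)$ for all large $n$, then MINIMUM CONSISTENT BDD OF LENGTH $T$ has no polynomial time approximation within $|P\cup N|^{1-\epsilon}$, for any $\epsilon>0$, unless NP=RP.

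*Proof.* Apply Theorem 1 with both constants equal to $1/4$, and draw $W$ examples. Their strings are distinct except with exponentially small probability. A 3-colorable graph yields case 1.

Otherwise, assume property 2 of Theorem 1 and put $s=\lfloor W/(20\log W)\rfloor$, so that $n\le s\le2^{n^{3/4}}$. There are at most $(s+2)(n(s+2)^2)^s\le s^{5s}\le2^{W/4}$ BDDs of size at most $s$. Each one of admissible length is consistent with probability at most $(3/4)^W\le2^{-0.4W}$. Hence case 2 holds with high probability.

For the last statement, take $C\ge2/\epsilon$. In case 1 the approximation has size at most $3nW^{1-\epsilon}<W/(20\log W)$, so it separates the two cases. This gives NP ⊆ BPP, which implies NP=RP [19]. □

## 4 Non-Learnability of Width-3 OBDDs

We turn to the PAC-learning model [24]. An algorithm *learns width-3 OBDDs with advantage $\eta$* if, for every target and every distribution, it uses random labeled examples to output, with probability at least $2/3$, a hypothesis of accuracy at least $1/2+\eta$. Hypotheses must be evaluable in polynomial time.

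A hypothesis may be any deterministic program with read-only code and random access to its input. Its *reads* are its accesses to input bits, counted with repetition. Its *memory* is the number of bits in its configuration, excluding the code and the input. The length of the code and the running time may be arbitrary polynomials. For instance, a BDD of polynomial size and length $T$ is a program with $O(\log n)$ bits of memory and $T$ reads.

**Theorem 3.** For all $\epsilon,\eta\in(0,1/2)$ there is $c>0$ such that, unless NP=RP, no polynomial time algorithm learns width-3 OBDDs with advantage $\eta$ by programs that use at most $n^{1-\epsilon}$ bits of memory and make at most $cn\lambda(n)$ reads.

*Proof.* Apply Theorem 1 with $\epsilon/2$ and $\eta/2$, and run the learner on $\mathcal D$ for its allotted time. Modify the resulting program so that it answers 0 as soon as it exceeds its bound on time, memory or reads. If no program is returned, use the constant 0.

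The modified program is computed by a BDD of length at most $cn\lambda(n)$. Its nodes are the configurations at which a read is made, together with counters for time and reads. Its size is at most $2^{n^{1-\epsilon}}\mathrm{poly}(n)\le2^{n^{1-\epsilon/2}}$.

If $G$ is 3-colorable, the accuracy is at least $1/2+\eta$ with probability at least $2/3$. Otherwise it is at most $1/2+\eta/2$ with probability at least $0.99$. A test on $O(1/\eta^2)$ fresh examples separates these cases. So NP ⊆ BPP, and NP=RP. □

For some more structured hypotheses, the advantage is exponentially small. By a *grammar* we mean a context-free grammar in Chomsky normal form, whose size is its number of nonterminals. It outputs 1 on the strings that it generates.

**Lemma 6.** Suppose that (2) holds, and let $1\le k\le(\log D)/4$. Every read-$k$ BDD and every unambiguous grammar of size at most $2^S$ has accuracy at most $1/2+2^{-\kappa}$ on $\mathcal D$.

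*Proof.* A *product* is a conjunction of Boolean functions of $z$, each defined on a set of at most $\ell$ variables, with every variable in at most $2k$ of the sets. We first show that, for each fixed head, the hypothesis is a disjoint union of at most $2^\kappa$ products.

A read-$k$ BDD becomes a read-$2k$ BDD over $z$. For nodes $u,v$, let $X(u,v)$ be the set of variables read before reaching $v$ on some directed path from $u$ to $v$. Cut an accepting computation as follows. Let $u_0$ be the root. Let $v_i$ be the last node of the computation, from $u_i$ on, with $|X(u_i,v_i)|\le\ell$. Unless $v_i$ is the terminal, let $u_{i+1}$ be its successor.

Each set $X(u_i,u_{i+1})$ has more than $\ell$ elements. Paths can be concatenated, so each variable lies in at most $2k$ of these sets. Thus there are at most $2kZ/\ell+1$ pieces, and at most $2^{12kSZ/\ell}\le2^\kappa$ lists $(u_0,v_0,u_1,\dots)$. An input has a given list exactly when it leads from each $u_i$ to $v_i$, and in one step from each nonterminal $v_i$ to $u_{i+1}$. These conditions depend on $X(u_i,v_i)$ and on the variable of $v_i$, respectively. By concatenation again, they form a product.

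For an unambiguous grammar, process the parse tree of an accepted string from the bottom. A node *owns* the positions below it that are not below a marked proper descendant. Mark a node if it owns more than $\ell/2$ positions or is the root. Each marked node owns at most $\ell$ positions, and there are at most $2n/\ell+1$ marked nodes. Record their nonterminals and intervals. There are at most $(2^Sn^2+1)^{2n/\ell+1}\le2^\kappa$ records, and a record determines the positions owned by each marked node.

A string has a given record exactly when, for each marked node, the letters it owns admit a tree fragment joining it to the marked nodes immediately below, with no intermediate node owning more than $\ell/2$ positions. Indeed, such fragments glue to a parse tree with this record, and the parse tree is unique. Each $z$-variable occupies two positions, so these conditions form a product.

Now consider one product. Add trivial factors so that every variable occurs in some factor, and let $\mathrm{acc}(i)$ be the set of factors containing $i$. Lemma 4 with $p=1/2$ gives a division of the factors into $F$ and $F'$ with

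$$\mathrm{ov}(A,B)\ge Z2^{-2k}-2\kappa\ge(\sqrt D-2)\kappa\ge12\kappa .$$

No factor involves both $A$ and $B$. Hence, for each assignment $\rho$ outside $A\cup B$, the inputs satisfying the product form a rectangle $R$ or the empty set. The quantity $\mu(R)\,\mathrm{dens}(R)^{-1/2}$ is at most the measure of the subcube fixed by $\rho$. Summing (2) over $\rho$ bounds the absolute bias of the product by $3^{-|I|}2^{-2\kappa}$.

Summing over all products and heads bounds the absolute bias of the accepted set by $2^{-\kappa}$. Since the label is uniform, this absolute bias equals the distance of the accuracy from $1/2$. □

**Theorem 4.** There is $c>0$ such that, unless NP=RP, no polynomial time algorithm learns width-3 OBDDs with inverse polynomial advantage if its output, on every input, is a read-$k$ BDD with $k\le c\log n$ or an unambiguous grammar.

*Proof.* Take $r=4$ and $c=1/196$. Then $n\le D^{49}$, so $c\log n\le(\log D)/4$. Run the learner on $\mathcal D$. Its output has polynomial size, which is below $2^S$. By Lemmas 2, 3 and 6, a test on polynomially many fresh examples decides 3-colorability with bounded error. □

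## 5 Conclusion

The hardness found in [17] for OBDDs does not depend on the ordering of the hypothesis or on its reading each variable once. Unless NP=RP, an efficient learner for targets that run in one pass with three states must sometimes return predictors that need a superlinear number of reads or almost linear memory. Among consistent diagrams of linear length, no efficient algorithm can guarantee a saving of more than a logarithmic factor over the trivial bound of one node per example.

These results do not exclude learning by arbitrary polynomial size circuits, and the distribution $\mathcal D$ cannot be used to do so. For any $y\in Y$ with $\varphi(y)=1$, repeating the procedure of Lemma 2 for every term of (1) computes the label with three states and at most $n^2$ reads. Raising the order of the length bound for $\mathcal D$ would therefore give a time-space lower bound beyond that of [4] for functions with polynomial size circuits. Our proofs also need the decompositions to be disjoint, so they leave open the cases of nondeterministic diagrams and ambiguous grammars.
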